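# Limits of Generalization for Truncated Networks under $\ell_0$-Bounded Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated inner products protect a classifier against an adversary who rewrites $k$ of its $d$ input coordinates. Delgosha, Hassani and Pedarsani proved a generalization bound for adversarial training of one truncated neuron, with a complexity term of order $d\log\binom{d}{2k}$, and suggested truncated neural networks as a further application. We show that this term, although avoidable for one neuron, is unavoidable for two. For networks whose first layer has $m\ge2$ truncated neurons, with $m$ and $k$ at most a small constant times $d$, every training rule needs $\Omega(mdk\log(d/k)/\epsilon^2)$ samples to reach excess robust error $\epsilon$. This holds even if the rule may place an arbitrary function on top of its $m$ neurons. Adversarial training attains the bound whenever $m\le(d/k)^{O(1)}$. In particular, a network with $2d+O(1)$ parameters can require order $d^2$ samples. The proof combines a subset-sum problem created by truncation with a rigidity property of truncated layers.

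## 1 Introduction

A sparse, or $\ell_0$-bounded, attack changes a few coordinates of the input by arbitrary amounts. A single such change can move an ordinary inner product anywhere. The truncated inner product prevents this by discarding the $k$ largest and $k$ smallest summands. It was analyzed for Gaussian mixtures in [DHP21]. In [BDHP22] it became the first layer of a ReLU network, which was then trained adversarially.

A distribution-independent guarantee for this defense was given in [DHP24]. It covers a single truncated neuron, and its complexity term has order $dk\log(d/k)$, although the neuron has only $d$ parameters. That work proves no lower bound, and it names networks with truncation components as a possible application of its method. This raises the question of whether the extra factor $k\log(d/k)$ is a real cost of the architecture.

General results do not settle the question. For finite perturbation sets, adversarial training pays at most roughly the logarithm of their size [AKM22], but the $\ell_0$ ball is infinite. The VC dimension of the robust loss can far exceed the ordinary one [CBM18], and proper robust learning can be impossible [MHS19], but these examples use classes built for the purpose. In the other direction, [Mon26, HS26] show that a learner with unrestricted output can be robust at the ordinary VC rate. A lower bound above that rate must therefore use a restriction on the output. The only restriction we use is the width of the truncated layer.

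**Summary of Contributions.**

- We prove that robust learning with $m\ge2$ truncated neurons needs $\Omega(mdk\log(d/k)/\epsilon^2)$ samples, and $\Omega(mdk\log(d/k)/\epsilon)$ in the realizable case (Theorem 1). The learner may use any algorithm, and its later layers may have any size, depth and activations.
- We prove an upper bound for adversarial training of truncated ReLU networks (Theorem 2). In the range of Theorem 1, it matches the first lower bound up to constants for all $k$ if $m$ is bounded, and for all $m$ if $k\le d^{0.99}$.
- We show that the threshold $m=2$ is sharp, since $O(d\log d/\epsilon^2)$ samples suffice for $m=1$.

## 2 Problem Formulation

For $z\in\mathbb R^d$ with sorted entries $z_{(1)}\le\dots\le z_{(d)}$ and $1\le k<d/2$, let
$$\mathsf{TSum}_k(z)=\sum_{a=k+1}^{d-k}z_{(a)},\qquad \langle w,x\rangle_k=\mathsf{TSum}_k(w\odot x),$$
where $\odot$ is the coordinate-wise product. Let $\mathcal B_0(x,k)$ be the set of points that differ from $x$ in at most $k$ coordinates. The robust error of $F:\mathbb R^d\to\{\pm1\}$ is
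$$\mathcal L_{\mathcal D}(F)=\Pr_{(x,y)\sim\mathcal D}\big[\exists x'\in\mathcal B_0(x,k):F(x')\ne y\big].$$

**Overview of Prior Results.** Theorem 1 of [DHP24] concerns the classifiers $\operatorname{sgn}\langle w,x\rangle_k$. At constant confidence, it bounds the excess robust error of adversarial training on $n$ samples by
$$O\left(\sqrt{\frac dn\log\frac{en\left[\binom d{2k}+\binom d2\right]}{d}}\right).\tag{1}$$
Theorem 1 of [HS26] implies that, for any class of VC dimension $V$ and any perturbation sets, an improper learner has excess robust error $O(\sqrt{(V+\log(1/\delta))/n})$ with probability $1-\delta$.

**Truncated Networks.** A matrix $W$ with rows $w_0,\dots,w_{m-1}\in\mathbb R^d$ defines the truncated layer $\Phi_W(x)=(\langle w_j,x\rangle_k)_{0\le j<m}$. Following [BDHP22], let $\mathcal N_m$ be the class of networks
$$x\mapsto\operatorname{sgn}\Big(b_3+W_3\,\rho\big(b_2+W_2\,\rho(b_1+\Phi_W(x))\big)\Big),\qquad W_2\in\mathbb R^{3m\times m},$$
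where $\rho$ is the ReLU and $\operatorname{sgn}(0)=+1$. *Adversarial training* returns any minimizer of the empirical robust error over $\mathcal N_m$. Our lower bound allows outputs in the much larger class
$$\mathcal A_m=\{\psi\circ\Phi_W:\ W\in\mathbb R^{m\times d},\ \psi:\mathbb R^m\to\{\pm1\}\text{ Borel}\}.$$
Excess robust error is always measured against $\mathcal N_m$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, $\mathbf 1_S$ for an indicator vector, and $e_i$ for a standard basis vector. Coordinates of $\mathbb R^m$ and binary digits are numbered from $0$.

## 3 Main Results

**Theorem 1.** *There is a universal $c>0$ such that the following holds. Let $k\ge1$, $m\ge2$, $d\ge2^{15}(k+m)$ and $V=mdk\log(d/k)$. Consider any algorithm, possibly randomized, that maps $n$ i.i.d. samples to a classifier $\widehat F\in\mathcal A_m$.*

*(a) There is a distribution $\mathcal D$ on which some network in $\mathcal N_m$ has robust error zero, while with probability at least $1/7$,*
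$$\mathcal L_{\mathcal D}(\widehat F)\ge c\min\{1,V/n\}.$$

*(b) There is a distribution $\mathcal D$ such that with probability at least $1/7$,*
$$\mathcal L_{\mathcal D}(\widehat F)\ge\inf_{F\in\mathcal N_m}\mathcal L_{\mathcal D}(F)+c\min\{1,\sqrt{V/n}\}.$$

Theorem 1 applies to proper learning of every class between $\mathcal N_m$ and $\mathcal A_m$, including deeper networks with the same first layer. The next result complements it.

**Theorem 2.** *Let $1\le m\le d$ and $1\le k<d/2$. The robust losses of $\mathcal N_m$ form a class of VC dimension $O(mdk\log(md/k))$. Hence, for every distribution, with probability at least $1-\delta$, adversarial training has excess robust error*
$$O\left(\sqrt{\frac{mdk\log(md/k)+\log(1/\delta)}{n}}\right).$$
*For $m=1$, the term $mdk\log(md/k)$ can be replaced by $d\log d$. The ordinary VC dimension of $\mathcal N_m$ is $O(md\log d)$.*

Take confidence $9/10$, small $\epsilon$, and parameters as in Theorem 1 with $m\le(d/k)^{O(1)}$. The two theorems and [HS26] give the following sample complexities.

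| Benchmark | Allowed output | Samples |
|---|---|---|
| $\mathcal N_1$ | $\mathcal N_1$ | $O(d\log d/\epsilon^2)$ |
| $\mathcal N_m$, $m\ge2$ | $\mathcal N_m$ or $\mathcal A_m$ | $\Theta(mdk\log(d/k)/\epsilon^2)$ |
| $\mathcal N_m$ | any classifier | $O(md\log d/\epsilon^2)$ |

Thus the term $d\log\binom d{2k}$ in (1) has exactly the right order for two neurons.

The proof of Theorem 1 follows the principle of [MHS19]: every admissible classifier should be non-robust on many points, so that the learner has to guess which points the distribution avoids. There are two difficulties in applying it here.

1. The robust loss must expose about $k\log(d/k)$ bits per weight, whereas ordinary predictions expose only $O(\log d)$.
2. The learner chooses all its weights and an arbitrary function $\psi$, and must still be unable to become robust on all these points.

### 3.1 Reading a Weight through the $\ell_0$ Ball

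One neuron of the target network makes every attack fail unless the adversary spends its entire budget on pushing coordinates into the truncated range. The adversary's remaining freedom is to choose $k$ *digits* from a menu specified by the input. Each other neuron adds up these digits and compares the sum with a number $\mu$ stored in its weights. The attack can succeed only if they agree.

For example, let $k=2$, with digits $\{0,1,2,3\}$ in the first position and $\{0,4,8,12\}$ in the second, and let $\mu=9$. An input that withholds $8$ and $12$ is safe, whereas an input that withholds $0$ and $4$ can be attacked. This pair of *queries* reveals the leading bit of $\mu$. The encoding is the classical one for subset sum [Kar72], and storing many bits in a weight is familiar from VC lower bounds [BMM98]. Here the adversary performs the extraction, so it costs no depth.

**Proposition 1** (Proposition 3 informal). *There are $N=\Omega(mdk\log(d/k))$ pairs of queries such that, for every choice of one query from each pair, some network in $\mathcal N_m$ is robust on all the chosen queries.*

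### 3.2 Rigidity of the Truncated Layer

We add *calibration* examples on which all the target networks are robustly correct. Some lie just on either side of the decision boundary. Locally, the learner's layer is linear, so its classifier is constant along the kernel of that linear map, whatever $\psi$ is. To separate the calibration examples, it must use all $m$ neurons to approximate the target's $m$ local linear forms.

This is only local information, and the learner's neurons might truncate different coordinates in different places. We exclude this by building an error-correcting code into the target weights. The learner's layer is then close to a target layer up to a change of basis, with stored numbers of its own choosing. The adversary attacks those numbers instead.

**Proposition 2** (Proposition 5 informal). *A classifier in $\mathcal A_m$ with small robust error on the calibration examples is non-robust on at least about half of the queries.*

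## 4 Formal Analysis

This section gives the construction and the formal statements. The proofs are in the appendices, with Theorems 1 and 2 in Appendices G and H. The construction has a scale $H$, sufficiently large in terms of $(d,k,m)$, and a scale $\tau$, sufficiently small in terms of $(d,k,m,H)$. Neither depends on the learner.

### 4.1 The Target Networks

Let $B$ be the largest power of two not exceeding $d/(12k)$, and set
$$R=B^k,\quad K=\log_2R-5,\quad R_0=2^K=R/32,\quad I=\lfloor d/12\rfloor,\quad N=(m-1)IK.$$
Then $B\ge2^{10}$ and $N=\Omega(mdk\log(d/k))$.

A *digit* is a pair $g=(p,q)$ of integers with $0\le p<k$ and $0\le q<B$. Its value is
$$\alpha_g=qB^p+kR(k+1)^p-\alpha_*,\qquad\text{where}\quad k\alpha_*=\frac R2+kR\sum_{p<k}(k+1)^p.$$
Write $\alpha(S)=\sum_{g\in S}\alpha_g$. For $0\le\ell<K$ and $s\in\{0,1\}$, the menu $G_{\ell,s}$ contains all digits except those $(p,q)$ for which $p=\lfloor\ell/\log_2B\rfloor$ and bit $\ell$ of $qB^p$ equals $s$.

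**Lemma 1.** *For every set $S$ of $k$ digits, $\alpha(S)$ is an integer. Each integer $v\in[-R/2,R/2)$ equals $\alpha(S)$ for exactly one such set. That set is contained in $G_{\ell,s}$ if and only if bit $\ell$ of $v+R/2$ differs from $s$.*

Choose the following disjoint triples of coordinates:

- $4k$ *padding* triples, in two groups of $2k$;
- one triple for each of the $kB$ digits;
- one *guard* triple, with indicator vector $f$;
- $m+I+8k$ *register* triples.

They fit because $12k+m+1\le d/6$. The remaining coordinates are *idle*. Let $\Omega$ be the set of padding and digit coordinates. Regard $\alpha$ as the vector that equals $\alpha_g$ on the triple of $g$ and is zero elsewhere.

Choose vectors $v_0,\dots,v_{m-1},u_1,\dots,u_I$, supported on the register and constant on each triple, such that
$$\text{every nontrivial linear combination has more than }8k\text{ nonzero entries.}\tag{2}$$
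The rows of an $(m+I)\times(m+I+8k)$ Vandermonde matrix with distinct nodes provide such vectors. Scale them so that all entries are at most $1/(1+IR)$ in absolute value.

Index $\sigma\in\{0,1\}^N$ by $\nu=(j,i,\ell)$, where $j\in[m-1]$, $i\in[I]$ and $0\le\ell<K$. Define $\mu_i\in\mathbb R^m$ by $\mu_{0i}=0$ and $\mu_{ji}=\sum_\ell\sigma_{(j,i,\ell)}2^\ell<R_0$. Let $W_\sigma$ have rows
$$w_0=H(\mathbf 1_\Omega+10f+v_0),\qquad w_j=H\Big(\mathbf 1_\Omega+v_j-\sum_i\mu_{ji}u_i\Big)+\alpha\quad(j\ge1).$$
We require $H\ge10m$ and $H\ge100\|\alpha\|$. With $\Lambda(t)=\max\{0,1-|t-1|\}$, define
$$\phi(t)=t_0+\sum_{j=1}^{m-1}\Lambda(t_j),\qquad F_\sigma(x)=\operatorname{sgn}\phi(\Phi_{W_\sigma}(x)).$$
Replacing $t_0$ by $\rho(t_0+m)-m$ does not change the sign of $\phi$. Also, $\Lambda(t)=\Lambda(\rho(t))$ and $\Lambda(t)=\rho(t)-2\rho(t-1)+\rho(t-2)$. Hence $F_\sigma\in\mathcal N_m$.

From here through Appendix G, $W$ denotes $W_\sigma$ for $\sigma=0$, and $U$ is the matrix with rows $Hu_i$. By (2), there is a linear map $\iota$ from $\mathbb R^m\times\mathbb R^I$ to vectors supported on the register such that
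$$W\iota(c,\xi)=c,\qquad U\iota(c,\xi)=\xi.$$
We take $\iota$ to be $1/H$ times a fixed map. For large $H$, all values of $\iota$ in the examples below have norm at most $0.01$. Note that
$$W_\sigma x=Wx-\sum_i(Ux)_i\,\mu_i.\tag{3}$$

### 4.2 The Queries

Let $L=\sum_g|\alpha_g|+m^2R$. For $j\in[m-1]$, define two boxes in $\mathbb R^m$.

| | $c_0$ | $c_j$ | $c_l$ for $l\ne0,j$ |
|---|---|---|---|
| $Q_j$ | $[-0.3,-0.2]$ | $[0.95,1.05]$ | $[L,(m+1)L]$ |
| $Q_j^+$ | $[-0.35,-0.15]$ | $[0.4,1.6]$ | $[0,(m+2)L]$ |

The ratio of their volumes is $24(1+2/m)^{m-2}<180$, and $\phi>0$ on $Q_j^+$.

For $\nu=(j,i,\ell)$, $s\in\{0,1\}$ and $c\in Q_j$, the *query* $x(\nu,s,c)$ has label $-1$ and equals

- $(-100,-\frac12,-\frac12)$ on the first $k$ padding triples;
- $(-1,\frac12,\frac12)$ on the triples of the digits in $G_{\ell,s}$;
- $(0.1,-0.05,-0.05)$ on the guard;
- $\iota(c,e_i)$ on the register, and zero elsewhere.

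Lemma 2 of [DHP24] shows that the maximum of $\mathsf{TSum}_k$ over $\mathcal B_0(z,k)$ is $M(z):=z_{(2k+1)}+\dots+z_{(d)}$. We need a description of the attacks that nearly attain it.

**Lemma 2.** *Let $\Delta>0$ and $C\subset[d]$. Suppose that $z_a\ge z_{(2k)}+\Delta$ for all $a\notin C$, and that $z_{(d)}$ is attained outside $C$. Let $z'$ agree with $z$ outside a set $S$ of size $k$. If $\mathsf{TSum}_k(z')>M(z)-\Delta$, then $S\subseteq C$ and $z'_a>z_{(d)}-\Delta$ for all $a\in S$.*

**Proposition 3.** *For all $\sigma$, $\nu=(j,i,\ell)$ and $c\in Q_j$, we have $F_\sigma=-1$ throughout $\mathcal B_0(x(\nu,\sigma_\nu,c),k)$.*

### 4.3 The Calibration Examples

Call $x$ *regular* if $k$ of its coordinates in $\Omega$ are at least $29$, another $k$ in $\Omega$ are at most $-29$, and all remaining coordinates lie in $[-2.1,2.1]$. These $2k$ coordinates are its *outliers*, and $\bar x$ is $x$ with its outliers set to zero. In every row of $W_\sigma$, outlier products exceed $28H$ in absolute value and all other products are at most $21H$. Therefore
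$$\Phi_{W_\sigma}(x)=W_\sigma\bar x\qquad\text{for regular }x.\tag{4}$$

Draw a random *base* $b\in\mathbb R^d$ as follows. Choose one padding group uniformly. Set its first $k$ triples to $(30,1,-1)$ and its other $k$ triples to $(-30,1,-1)$. Every other triple is independently uniform on the six vectors obtained by permuting $\pm(1,1,-2)$. Idle coordinates are independent uniform signs.

Let $O_b$ be the set of outliers of $b$, and let $P_b$ be the projection that zeroes them. Each triple of $P_bb$ sums to zero, so $WP_bb=0$ and $UP_bb=0$. Put
$$Z_b=\{\zeta\in\mathbb R^d:WP_b\zeta=0,\ UP_b\zeta=0\}.$$
Fix an orthonormal basis of $Z_b$, and take the cube of side $1/(20d)$ centered at the origin in this basis. Define
$$\beta=\frac1{16m^3R_0},\qquad \gamma_T=\beta(R_0|T|+10^{-3})\le\frac1{16m^2}\quad\text{for }T\subseteq[m-1].$$

A *probe* is the point
$$x=b+\zeta+\tau^2\iota(c,\xi e_i)$$
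with label $y$, drawn as follows.

- The base $b$ is random, and $\zeta$ is uniform in its cube.
- The label $y$, the pair $(j,i)$ and $\xi\in[0,\beta]$ are independent and uniform.
- The set $T$ is $\emptyset$, $\{j\}$, or a uniform subset of $[m-1]$, with probability $1/3$ each.
- For $l\ge1$, the $c_l$ are independent, uniform on $[1,2]$ if $l\in T$ and on $[-2,-1]$ otherwise.
- Finally, $c_0=y\gamma_T-\sum_{l\in T}c_l$.

Let $b^*$ be one fixed base with $\pm30$ replaced by $\pm100$. An *anchor* is the point $b^*+\iota(c,0)$ with label $+1$, where $j$ is uniform and $c$ is uniform in $Q_j^+$.

Each probe is within $0.1$ of its base, and all probes and anchors are regular. The *lift* of a labeled regular point $(x,y)$ is obtained by negating its $k$ outliers of sign $-y$. The $\ell_0$ ball around the lift contains $x$. Let $\mathcal D_0$ be the equal mixture of lifted probes and lifted anchors. It does not depend on $\sigma$.

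**Proposition 4.** *For every $\sigma$, $\mathcal L_{\mathcal D_0}(F_\sigma)=0$.*

Let $\mathcal V$ be the span of $\mathbf 1_\Omega$, $10f+v_0$, $v_1,\dots,v_{m-1}$ and $u_1,\dots,u_I$. This space does not depend on $H$, and each nonzero element has more than $8k$ nonzero entries.

Say that $w\in\mathbb R^d$ is *$\delta$-aligned at $b$ with mask $E$* if two conditions hold. First, $E$ is a valid choice of the $2k$ truncated coordinates in $\langle w,x\rangle_k$ for some $x$ with $\|x-b\|\le0.1$. Second, $r=w\odot\mathbf 1_{E^c}$ is nonzero and $\|r-P_b\omega\|\le\delta\|r\|$ for some $\omega\in\mathcal V$.

**Lemma 3.** *There is $\delta=\delta(d,k,m)>0$ with the following property. Suppose $w$ is $\delta$-aligned at $b$ with mask $E_b$ for all $b$ in a set $\mathcal G$ of probability greater than $5/6$. Then $E_b=O_b$ for all $b\in\mathcal G$, the entries of $w$ on $\Omega$ are nonzero with a common sign, and $\|w\|\le40\min_{a\in\Omega}|w_a|$.*

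For a classifier $F$, let $\epsilon_{\nu,s}$ be its robust error on the query $x(\nu,s,c)$ when $c$ is uniform in $Q_j$. Set
$$\pi_\nu=\max\{0,\,1-\epsilon_{\nu,0}-\epsilon_{\nu,1}\}.$$

**Proposition 5.** *Every $F\in\mathcal A_m$ satisfies $\frac1N\sum_\nu\pi_\nu\le576\,\mathcal L_{\mathcal D_0}(F)$.*

This inequality has no additive error term, which is what allows Theorem 1(b) to hold for all $n$.

## 5 Conclusion

The factor $\log\binom d{2k}$ in the bound of [DHP24] is a necessary cost for networks with two or more truncated neurons. Neither a different training rule nor larger later layers can remove it. All examples and attacks used against the learner lie in $[-100,100]^d$, so Theorem 1 also holds for an adversary confined to that box.

The lower bound has three limitations. It does not apply to learners whose truncated layer is wider than that of the benchmark. Its distributions use very small margins. Finally, a gap between $\log(d/k)$ and $\log(md/k)$ remains when $m$ is superpolynomial in $d/k$.

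## A Proof of Lemma 1

If $S$ has $n_p$ digits in position $p$, then
$$\alpha(S)+\frac R2=\sum_{(p,q)\in S}qB^p+kR\sum_{p<k}(n_p-1)(k+1)^p.$$
The first sum is an integer in $[0,kR)$, and the second term is a multiple of $kR$. So the total can lie in $[0,R)$ only if the second term vanishes. Since $0\le n_p\le k$, uniqueness of base-$(k+1)$ expansions shows that this happens exactly when all $n_p=1$. In that case $S$ lists the base-$B$ digits of $\alpha(S)+R/2$. All the claims follow. ∎

## B Proof of Lemma 2

The function $\mathsf{TSum}_k$ is nondecreasing in each coordinate. Let $S'$ index the $k$ smallest entries of $z$ outside $S$. These entries are at most $z_{(2k)}$. Raising the entries in $S$ to very large values gives
$$\mathsf{TSum}_k(z')\le\Sigma:=\sum_{a\notin S\cup S'}z_a\le M(z).$$
If $S\not\subseteq C$, the entries of $z$ in $S\cup S'$ sum to at least $z_{(1)}+\dots+z_{(2k)}+\Delta$. Then $\Sigma\le M(z)-\Delta$, contrary to the assumption.

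Now suppose $z'_a\le z_{(d)}-\Delta$ for some $a\in S$. Raise this entry to $z_{(d)}-\Delta$, and raise the others in $S$ to very large values. Truncation removes $S'$, the $k-1$ large entries, and an entry $z_{(d)}$ outside $C$. What remains sums to $\Sigma-\Delta$, again a contradiction. ∎

## C Proof of Proposition 3

Let $x=x(\nu,\sigma_\nu,c)$ and $z=w_0\odot x$. Let $C$ be the set of coordinates where $x$ equals $-100$ or $-1$. The menu has at least $k$ digits, so $z_{(2k)}=-H$. Entries outside $C$ are at least $-H/2$, and $z_{(d)}=H$ is attained on the guard. The entries of $z$ sum to $c_0-101kH$, so $M(z)=c_0\le-0.2$.

Suppose $x'$ agrees with $x$ outside a $k$-set $S$, and that $t'=\Phi_{W_\sigma}(x')$ satisfies $\phi(t')\ge0$. Then $t'_0\ge1-m>M(z)-m$. Lemma 2 with $\Delta=m\le H/10$ gives $S\subseteq C$ and $x'_a>0.9$ on $S$.

Consider a row $l\ge1$. Its products with $x'$ exceed $0.89H$ on $S$, are at most $-0.99H$ on $C\setminus S$, and are at most $0.505H$ in absolute value elsewhere. Within $C\setminus S$, the padding products are the smallest. So the row truncates all $k$ padding coordinates of $C$, together with the first coordinates of a set $S_l\subseteq G_{\ell,\sigma_\nu}$ of $k$ digits. By (3),
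$$t'_l=-kH+\sum_{g\in S_l}(H+\alpha_g)+c_l-\mu_{li}=\alpha(S_l)+c_l-\mu_{li}.$$
For $l\ne j$, this is at least $m^2R-R_0\ge2$, so $\Lambda(t'_l)=0$.

Bit $\ell$ of $\mu_{ji}+R/2$ is $\sigma_\nu$. By Lemma 1, $\alpha(S_j)-\mu_{ji}$ is therefore a nonzero integer, so $\Lambda(t'_j)\le0.05$. Since $t'_0\le M(z)$, we get $\phi(t')\le-0.15$, a contradiction. ∎

## D Proof of Proposition 4

Let $(x,y)$ be a probe or an anchor, and put $t=\Phi_{W_\sigma}(x)$. By (3) and (4), an anchor has $t=c\in Q_j^+$, and a probe has $t=\tau^2(c-\xi\mu_i)$. For a probe and small $\tau$, we have $t_l\in(0,1)$ for $l\in T$ and $t_l<0$ for the other $l\ge1$. Hence
$$\phi(t)=\tau^2\Big(y\gamma_T-\xi\sum_{l\in T}\mu_{li}\Big).$$
Since $0\le\xi\sum_{l\in T}\mu_{li}<\gamma_T$, both kinds of points satisfy $y\phi(t)>0$.

Suppose $y=-1$, so that $t_0<0$. Let $\tilde x$ be the lift, $C$ its set of $2k$ outlier coordinates, and $z=w_0\odot\tilde x$. Then $z\le-29H$ on $C$, $z\ge-21H$ elsewhere, and $M(z)=t_0$. The guard gives $z_{(d)}\ge9H$.

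Suppose $x'$ agrees with $\tilde x$ outside a $k$-set $S$, and that $t'=\Phi_{W_\sigma}(x')$ has $\phi(t')\ge0$. Then $t'_0\ge1-m>t_0-m$. Lemma 2 gives $S\subseteq C$ and $x'_a>8$ on $S$. In every row $l\ge1$, products outside $C$ are below $3H$ in absolute value, so that row truncates exactly $C$. Thus $t'_l=t_l$ for $l\ge1$, while $t'_0\le t_0$. This gives $\phi(t')\le\phi(t)<0$, a contradiction.

If $y=+1$, then $t_0>1-m$, and $\phi(t')<0$ would imply $t'_0<0<t_0+m$. The same argument applied to $-z$ gives $t'_l=t_l$ for $l\ge1$ and $t'_0\ge t_0$. Hence $\phi(t')>0$, again a contradiction. ∎

## E Proof of Lemma 3

Constants in this appendix depend only on $d,k,m$. Let $r_b,\omega_b$ witness alignment at $b\in\mathcal G$. For $\delta\le1/2$ we have $0<\|r_b\|\le2\|\omega_b\|$.

**One vector works for all bases.** Deleting any $8k$ coordinates is injective on $\mathcal V$, and so reduces norms by at most a constant factor. For $b,b'\in\mathcal G$, the set $E_b\cup E_{b'}\cup O_b\cup O_{b'}$ has at most $8k$ elements. Outside it, $r_b=r_{b'}$ and both projections act as the identity. Therefore
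$$\|\omega_b-\omega_{b'}\|=O(\delta)\,(\|\omega_b\|+\|\omega_{b'}\|).$$
Fix one of these vectors $\omega$, and rescale $w$ and the witnesses by a positive factor so that $\|\omega\|=1$. For sufficiently small $\delta$,
$$\|r_b-P_b\omega\|\le10^{-4}\qquad\text{for all }b\in\mathcal G.\tag{5}$$

The vector $\omega$ is constant on triples, vanishes on idle coordinates, and has a single value $\lambda$ on $\Omega$. So $|\omega|=1$ on some triple that is not padding. By (5), this triple survives truncation, and it has one product above $0.8$ and one below $-0.8$. Hence $k$ truncated products exceed $0.8$ and the other $k$ are below $-0.8$. The witnessing inputs have norm at most $30.1$ and the same signs as $b$. It follows that
$$|w_a|>\frac1{40}\ \text{ for }a\in E_b,\qquad\sum_{a\in E_b}\operatorname{sgn}(w_ab_a)=0.\tag{6}$$

**Case 1: $|\lambda|\le1/100$.** Take $a\in E_b$. Either $a\in O_b\subseteq\Omega$, or (5) gives $|\omega_a|\le10^{-4}$. In both cases $|\omega_a|\le1/100$. For any $b'\in\mathcal G$, (5) and (6) now give $|(r_{b'})_a|<1/40<|w_a|$, so $a\in E_{b'}$. Thus all the masks equal one set $E$.

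Fix $a\in E$ and draw a random base. With probability at least $1/2$, $a$ is outside the chosen padding group. Given such a group, the triple or idle coordinate containing $a$ contributes an independent symmetric term to $\sum_{a'\in E}\operatorname{sgn}(w_{a'}b_{a'})$.

This term is nonzero with probability at least $1/3$. Indeed, it is odd if it has one or three summands, and two entries of a random triple have equal signs with probability $1/3$. By symmetry, the term avoids any fixed value with probability at least $1/3$. So the whole sum is nonzero with probability at least $1/6$. This contradicts (6) and $\Pr(\mathcal G)>5/6$.

**Case 2: $|\lambda|>1/100$.** Both padding groups occur in $\mathcal G$, so each $a\in\Omega$ lies outside $O_b$ for some $b\in\mathcal G$. By (5), $(r_b)_a\ne0$, and hence $|w_a-\lambda|\le|\lambda|/100$.

For any $b\in\mathcal G$ and $a\in O_b$, (5) gives $|(r_b)_a|<|w_a|$. Thus $O_b\subseteq E_b$, and equality follows by counting. Finally, each $a\notin\Omega$ survives truncation, so $0.9|w_a|\le30.1\cdot1.01|\lambda|$. This gives $\|w\|\le40\min_{a\in\Omega}|w_a|$. ∎

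## F Proof of Proposition 5

Let $F=\psi\circ\Phi_{\widehat W}$. Let $\epsilon_1$ and $\epsilon_2$ be its ordinary errors on unlifted probes and anchors. Then $\epsilon_1+\epsilon_2\le2\mathcal L_{\mathcal D_0}(F)$. The claim is trivial if $\epsilon_1\ge1/288$, so assume $\epsilon_1<1/288$. Constants in $O(\cdot)$ depend only on $d,k,m$, and those in $O_H(\cdot)$ may also depend on $H$.

**Step 1: The layer is locally linear.** Choose $\tau$ so that each cube divides into cells of side $\tau$. For each row $\widehat w$ of $\widehat W$, consider the hyperplanes $\widehat w_ax_a=\widehat w_{a'}x_{a'}$, where $a\ne a'$ and the two weights are not both zero. There are at most $md^2$ of them.

Their unit normals have at most two nonzero entries. By (2), $Z_b^\perp$ contains no such vector. By compactness, their projections on $Z_b$ are bounded away from zero, uniformly in $\widehat W$.

The probes from one cell lie within $O(\tau)$ of $b+\zeta$ for every $\zeta$ in that cell. If a hyperplane meets their convex hull, the cell therefore lies in a slab of $Z_b$ of width $O_H(\tau)$ determined by that hyperplane. For small $\tau$, at least half the cells of each base avoid all the hyperplanes in this sense. Call these cells *flat*. On the probes of a flat cell, $\Phi_{\widehat W}(x)=Jx$, where $J$ is obtained from $\widehat W$ by zeroing a fixed truncated set in each row.

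Call a tuple $(b,\text{cell},j,i)$ *good* if the cell is flat and the conditional error on probes is below $1/24$. Call a base, or a pair $(j,i)$, good if it occurs in a good tuple. Conditioned on a bad base or on a bad pair, the error is at least $1/48$. Hence
$$\Pr[b\text{ is bad}]\le48\epsilon_1<\tfrac16,\qquad\Pr[(j,i)\text{ is bad}]\le48\epsilon_1.\tag{7}$$

**Step 2: The kernel of $J$.** Fix a good tuple. The error conditioned further on $T$ is below $1/4$ for $T=\emptyset$, for $T=\{j\}$, and, by Markov's inequality, for more than half of all $T$. For any such $T$, we claim that if $\zeta'\in Z_b$ and $J(\zeta'+\iota(c',\xi'e_i))=0$, then
$$\Big|c'_0+\sum_{l\in T}c'_l\Big|\le4\gamma_T\,\eta,\qquad\text{where }\eta=\tau d\|\zeta'\|+m\|c'\|+|\xi'|/\beta.\tag{8}$$

Let $D=c'_0+\sum_{l\in T}c'_l$. We may assume $D\ne0$, and we set $\lambda=2\gamma_T/D$. Translate a negative probe by $\lambda\tau^2(\zeta'+\iota(c',\xi'e_i))$. This moves $c_0+\sum_{l\in T}c_l$ from $-\gamma_T$ to $\gamma_T$.

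The free parameters $(\zeta,c_1,\dots,c_{m-1},\xi)$ are uniform on the same box for both labels. The translation takes them out of this box with probability at most $|\lambda|\eta$. Otherwise it produces a positive probe with the same value of $Jx$, and hence of $F$. The conditional error is therefore at least $(1-|\lambda|\eta)/2$. So $|\lambda|\eta>1/2$, which proves (8).

At least half of all $T$ satisfy $|D|\ge\|c'\|/(2m)$. If some $l\ge1$ has $|c'_l|\ge\|c'\|/m$, this follows by pairing $T$ with $T\triangle\{l\}$. Otherwise $|c'_0|=\|c'\|$, and it holds for every $T$. Choose such a $T$ for which (8) also holds. Since $\gamma_T\le1/(16m^2)$, we get $2m\|c'\|\le\eta$, that is,
$$m\|c'\|\le\tau d\|\zeta'\|+|\xi'|/\beta.\tag{9}$$

Taking $\zeta'=0$ and $\xi'=0$ shows that the square matrix $A$ defined by $Ac=J\iota(c,0)$ is invertible. This is where we use that the learner has only $m$ neurons. Taking $\xi'=0$ and $c'=-A^{-1}J\zeta'$ gives
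$$\|A^{-1}J\zeta'\|\le\tau d\|\zeta'\|\qquad\text{for all }\zeta'\in Z_b.\tag{10}$$

**Step 3: The truncated coordinates.** Each row $r$ of $J$ is nonzero, since $A$ is invertible. From $J\zeta'=J\iota(A^{-1}J\zeta',0)$ and (10), we get $|\langle r,\zeta'\rangle|=O(\tau)\|r\|\|\zeta'\|$ on $Z_b$. So $r$ is within $O(\tau)\|r\|$ of its projection on $Z_b^\perp$.

That projection is $P_b$ applied to a combination of the rows of $W/H$ and $U/H$. Reading the combination on the register shows that its coefficients are $O(\|r\|)$. Each of these rows is within $\|\alpha\|/H$ of $\mathcal V$. Thus every row of $\widehat W$ is $O(\tau+1/H)$-aligned at every good base.

For large $H$ and small $\tau$, (7) allows us to apply Lemma 3, using any good tuple as the witness for its base. We obtain $J=\widehat WP_b$ for every good tuple. In particular, $Ac=\widehat W\iota(c,0)$, so $A$ is the same for all good tuples. Put $\widetilde W=A^{-1}\widehat W$.

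Since $100>40\cdot2.1$, Lemma 3 also shows that every row truncates exactly the outliers of a regular point whose outliers are $\pm100$. At all such points,
$$F(x)=\psi(A\widetilde W\bar x).\tag{11}$$

**Step 4: The learner's stored numbers.** Suppose $Ux=0$ and $x$ vanishes on $O_b$ for a good base $b$. Then $x-\iota(Wx,0)\in Z_b$, and (10) gives $\|\widetilde Wx-Wx\|=O_H(\tau)\|x\|$. Any $x$ with $Ux=0$ is the sum of two such vectors, $P_bx$ and $x-P_bx$, because both padding groups occur among the good bases. For small $\tau$,
$$\|\widetilde Wx-Wx\|\le0.01\qquad\text{if }Ux=0\text{ and }\|x\|\le3.\tag{12}$$

Define $\widehat\mu_i=-\widetilde W\iota(0,e_i)$. For a good pair $(j,i)$ and a good tuple containing it, $J\iota(\widehat\mu_i,e_i)=0$. Inequality (9) gives $m\|\widehat\mu_i\|\le1/\beta$, so $\eta\le2/\beta$ in (8). Applying (8) with $T=\emptyset$ and $T=\{j\}$, we conclude that
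$$\|\widehat\mu_i\|\le16m^2R_0,\qquad|\widehat\mu_{0i}|\le0.008,\qquad|\widehat\mu_{ji}|\le9R_0.\tag{13}$$

**Step 5: The attack.** Let $\nu=(j,i,\ell)$ with $(j,i)$ good. By (13) and Lemma 1, there is a set $S$ of $k$ digits with $|\alpha(S)-\widehat\mu_{ji}|\le1/2$, and $S\subseteq G_{\ell,s}$ for some $s$. Neither $S$ nor $s$ depends on $c$.

In the query $x(\nu,s,c)$, change the entries $-1$ of these $k$ digits to $100$. The result $x'$ is regular with outliers $\pm100$. We have $\bar x'=x^\circ+\iota(c,e_i)$, where $x^\circ$ does not depend on $c$, vanishes on the register, and satisfies
$$Wx^\circ=(0,\alpha(S),\dots,\alpha(S)).$$
Set $h=\widetilde Wx^\circ-\widehat\mu_i-\widetilde W\bar b^*$. By (12), (13) and $W\bar b^*=0$,
$$|h_0|\le0.03,\qquad|h_j|\le0.52,\qquad\|h\|\le m^2R\le L.$$
Hence $Q_j+h\subseteq Q_j^+$. Moreover, $\widetilde W\bar x'=\widetilde W(\bar b^*+\iota(c+h,0))$. So (11) gives
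$$F(x')=F\big(b^*+\iota(c+h,0)\big).$$

If $F$ is robustly correct on the query, it therefore misclassifies this anchor. By the volume ratio of the boxes, $\pi_\nu\le1-\epsilon_{\nu,s}$ is at most $180$ times the error on anchors conditioned on $j$. Averaging over $\nu$ and using (7) for the bad pairs gives
$$\frac1N\sum_\nu\pi_\nu\le48\epsilon_1+180\epsilon_2\le576\,\mathcal L_{\mathcal D_0}(F).\qquad∎$$

## G Proof of Theorem 1

Let $0<p\le1/576$ and $0<\theta\le1$. Define $\mathcal D_\sigma$ as follows. With probability $1-p$, sample from $\mathcal D_0$. Otherwise output the query $x(\nu,s,c)$, where $\nu$ and $c\in Q_j$ are uniform, and $s=\sigma_\nu$ with probability $(1+\theta)/2$. Propositions 3 and 4 give
$$\mathcal L_{\mathcal D_\sigma}(F_\sigma)\le p(1-\theta)/2.$$

Given $F\in\mathcal A_m$, let $\widehat\sigma_\nu$ minimize $\epsilon_{\nu,s}$ over $s$. If $\widehat\sigma_\nu\ne\sigma_\nu$, then $\epsilon_{\nu,\sigma_\nu}\ge(1-\pi_\nu)/2$. The robust error on queries with index $\nu$ is thus
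$$\frac{1-\theta}2(\epsilon_{\nu,0}+\epsilon_{\nu,1})+\theta\epsilon_{\nu,\sigma_\nu}\ge\frac{1-\theta}2-\frac{\pi_\nu}2+\frac\theta2\,\mathbf 1[\widehat\sigma_\nu\ne\sigma_\nu].$$
Proposition 5 gives $(1-p)\mathcal L_{\mathcal D_0}(F)\ge\frac p{2N}\sum_\nu\pi_\nu$. Writing $Y$ for the fraction of indices with $\widehat\sigma_\nu\ne\sigma_\nu$, we obtain
$$\mathcal L_{\mathcal D_\sigma}(F)-\mathcal L_{\mathcal D_\sigma}(F_\sigma)\ge p\theta Y/2.\tag{14}$$

We finish with Assouad's argument. If $\sigma$ and $\sigma'$ differ in one bit, then
$$\int\big(\sqrt{d\mathcal D_\sigma}-\sqrt{d\mathcal D_{\sigma'}}\big)^2\le\frac{2p}N\big(1-\sqrt{1-\theta^2}\big)\le\frac{2p\theta^2}N.$$
The total variation distance between their $n$-fold products is at most $\sqrt{2np\theta^2/N}$. This is at most $1/2$ when $np\theta^2\le N/8$. For uniform $\sigma$, each bit decoded from the learner's output is then wrong with probability at least $1/4$.

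So some $\sigma$ has $\mathbb EY\ge1/4$, and hence $\Pr[Y\ge1/8]\ge1/7$. On this event, (14) is at least $p\theta/16$. For part (a), take $\theta=1$ and $p=\min\{1/576,N/(8n)\}$. For part (b), take $p=1/576$ and $\theta=\min\{1,\sqrt{N/n}\}$. Since $N=\Omega(V)$, both claims follow. ∎

## H Proof of Theorem 2

We combine the sign coding of [DHP24] with the layer-by-layer partition of [BMM98]. In this appendix, constants are universal and signs take values in $\{-,0,+\}$. We use two standard facts.

1. Any $Q$ polynomials of degree at most $\Delta$ in $P$ variables realize at most $(8e\Delta Q)^P$ sign vectors. This follows from Warren's theorem; see [GJ95].
2. The set of sign vectors realized by $s$ affine functions of $r$ variables is determined by the signs of all minors of their $s\times(r+1)$ coefficient matrix. To see this, append the row $(0,\dots,0,1)$ and use that a chirotope determines its covectors [BLS+99, Chapter 3]. There are at most $\binom{s+r+1}{r+1}$ minors and at most $\sum_{i\le r}2^i\binom si$ sign vectors.

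The network has $P=O(md)$ parameters. Fix $n$ labeled samples. For each sample $x$ and each $k$-set $S$, let $x(z)$ be $x$ with its entries in $S$ replaced by variables $z$. We attach a system of affine functions to $(x,S)$.

- If $m>k$, use all differences $w_{ja}x(z)_a-w_{ja'}x(z)_{a'}$. Here $r=k$ and $s\le md^2\le(md/k)^3$. Call every realized sign vector *admissible*.
- If $m\le k$, add variables $\lambda_j^-,\lambda_j^+$ and use the functions $w_{ja}x(z)_a-\lambda_j^\pm$. Here $k\le r\le3k$ and $s=2md$. Call a sign vector admissible if, for every $j$, it certifies a partition into $k$ products at most $\lambda_j^-$, $k$ products at least $\lambda_j^+$, and $d-2k$ products in $[\lambda_j^-,\lambda_j^+]$.

In both cases, every $z$ occurs with an admissible sign vector, and that vector fixes a valid truncated set for each neuron. Even after appending $4m+1$ further functions, both counts in Fact 2 are at most $X=(md/k)^{O(k)}$. We may also assume that $X\ge\binom dk$ and $X\ge P$.

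We refine a partition of the parameter space in four rounds, with each part carrying a list of systems. In each round, split every part according to the signs of all minors of its systems. By Fact 2, each system has a fixed set of realized sign vectors on each new part.

After each of the first three rounds, replace every system by one copy for each realized sign vector that is admissible and extends the previously recorded one. Record this vector. Then append the pre-activations of the next layer, computed with the truncated sets and ReLU states that it prescribes. The three layers add $m$, $3m$ and $1$ functions. These are affine in $z$, with coefficients of degree at most $3$ in the parameters. They equal the true pre-activations wherever the recorded signs hold.

After the fourth round, all $n$ robust losses are constant on each part. In any round, a part has at most $nX^4$ systems, and so at most $nX^5$ minors, each of degree at most $12k$. Fact 1 bounds the final number of parts by $(nX)^{O(P)}$. Shattering therefore requires
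$$n=O(P\log X)=O(mdk\log(md/k)).$$
The excess error bound follows from uniform convergence for VC classes [SB14, Theorem 6.8].

For the ordinary VC dimension, run the same argument with $S=\emptyset$ and the pairwise differences. Then $X=d^{O(1)}$, which gives $O(md\log d)$.

Finally, let $m=1$. The $\ell_0$ ball is connected, so its image under $\langle w,\cdot\rangle_k$ is an interval. By monotonicity and symmetry of $\mathsf{TSum}_k$, the left endpoint is attained by making very negative the $\min\{k,|\operatorname{supp}w|\}$ largest products that have nonzero weight. The right endpoint is obtained symmetrically.

Each endpoint is thus a linear form in $w$, once the support of $w$ and the ordering of $w\odot x$ are fixed. Fixing these for all samples creates $(nd)^{O(d)}$ parts. On each part, run the four rounds on the one-variable system $t-t^-,\ t^+-t$, where $t^\pm$ are the endpoints and nonnegative signs are admissible. Again $X=d^{O(1)}$, which gives $O(d\log d)$. ∎
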